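\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CSI}{\mathcal{C}_{\mathrm{SI}}}
\newcommand{\si}{\mathrm{SI}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Optimal density estimation for shift-invariant distributions\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Long and Servedio introduced the class of densities on $\R^d$ that move by at most $c|z|$ in $L_1$ when shifted by $z$ and whose tails are bounded by a given function $g$. They gave a noise-tolerant learning algorithm for this class. We determine its minimax risk in total variation distance up to \emph{absolute} constants, simultaneously in the sample size, the dimension, $c$, $g$ and the noise rate. For example, if the support has radius $R\ge2\sqrt d/c$, then the number of samples needed for a small error $\eps$ is $\eps^{-2}\big(\Theta(cR/(\eps\sqrt d))\big)^d$. Our optimal algorithm tolerates adversarial corruptions, does not need to know $g$, and runs in linear time for constant $d$.

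The dependence on $d$ cannot be obtained by smoothing the sample. When $cR=\Theta(\sqrt d)$ and $\eps$ is a small constant, the sample complexity is $2^{\Theta(d)}$, while every kernel estimate needs $d^{(1/2-o(1))d}$ samples, even if the kernel takes negative values. We give a second algorithm that learns these classes in time $2^{O(d)}$.
\end{abstract}

\section{Introduction}

A density estimation algorithm sees independent draws from an unknown density on $\R^d$ and tries to produce a hypothesis that is close to it in total variation distance \cite{DG85,DL01}. This is possible only under assumptions on the target. Nonparametric theory usually makes two: a smoothness condition, which limits the resolution at which the target has to be described, and a tail condition, which limits the region in which it has to be described. This paper determines the sample complexity for one natural pair of such conditions, including its dependence on the dimension.

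\medskip\noindent{\bf The densities.}
For $u\in L_1(\R^d)$ let
\[
\si(u)=\sup_{z\neq0}\frac{\|u(\cdot+z)-u\|_1}{|z|},
\]
where $|z|$ is the Euclidean norm. A \emph{tail bound} is a nonincreasing function $g:(0,\infty)\to[0,1]$ that tends to $0$, and $g^{-1}(\eps)$ means $\inf\{t:g(t)\le\eps\}$. The class $\CSI(c,d,g)$ of De, Long and Servedio \cite{DLS} consists of the densities $f$ on $\R^d$ that have a mean $\mu_f$ and satisfy
\[
\si(f)\le c,\qquad \Pr_{x\sim f}\big[|x-\mu_f|>t\big]\le g(t)\quad\text{for all }t>0.
\]
These densities may be discontinuous, and for $d\ge2$ they may be unbounded. As a point of reference, the standard Gaussian has $\si(f)\le1$ and is concentrated in a ball of radius $O(\sqrt d)$.

\medskip\noindent{\bf The estimation framework.}
An \emph{$\eta$-corrupted sample} of size $n$ from $f$ is either of the following:
\begin{itemize}
\item $n$ independent draws from a distribution within total variation distance $\eta$ of $f$;
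\item $n$ independent draws from $f$, of which an adversary who has seen them all replaces at most $\eta n$.
\end{itemize}
The first case includes Huber's model, used in \cite{DLS}, in which the draws come from $(1-\eta)f+\eta f_{\rm noise}$. Our upper bounds hold in both cases, and our lower bound holds in Huber's model. Running times count operations on real numbers (including rounding and elementary functions) and hash table accesses at unit cost.

\subsection{Results}

The main theorem of \cite{DLS} achieves error $O(\eps)$ with probability $1-O(\delta)$, under Huber noise of rate $\eps$, from
\begin{equation}\label{eq:DLS}
O_{c,d}\left(e^{O(I_g)}\left(\frac{g^{-1}(\eps)^d}{\eps^{d+2}}\log^{2d}\frac{g^{-1}(\eps)}{\eps}\,\log\frac{g^{-1}(\eps)}{\eps\delta}+I_g\right)\log\frac1\delta\right)
\end{equation}
samples, where $I_g=\int_0^\infty g(\sqrt z)\,dz$. The running time is roughly the square of this, and the accompanying lower bound is $\Omega(\eps^{-d})$. We show that the right number of samples is
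\begin{equation}\label{eq:N}
N(\eps)=\frac1{\eps^2}\left(\frac{c}{\eps\sqrt d}\right)^{d}\left(\frac d2\int_0^{g^{-1}(\eps)}\sqrt{g(t)}\;t^{d/2-1}\,dt\right)^{2}.
\end{equation}
The last factor is at most $g^{-1}(\eps)^d$. Throughout the paper, $C,C_0,C_1,\dots$ denote absolute constants. In particular they do not depend on $d$, $c$ or $g$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f\in\CSI(c,d,g)$ and $0<\eps\le1/2$. Given $c$, $\eps$ and an $\eta$-corrupted sample of size $n\ge N(\eps)$ from $f$, the algorithm \textsf{fit-blocks} runs in time $O_d(n)$ and outputs a density $\hat f$ such that
\[
\dtv(\hat f,f)\le4\eta+C\eps
\]
in expectation. If also $n\ge\eps^{-2}\ln(2/\delta)$, then this bound holds with probability at least $1-\delta$.
\end{theorem}

\noindent{\bf A matching lower bound.}
Since $\CSI(c,d,g)$ may be empty, a lower bound needs some nondegeneracy condition. We only require that the class remain nonempty when $c$ is halved.

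\begin{theorem}\label{thm:lb}
Suppose that $\CSI(c/2,d,g)\ne\emptyset$. Let $0<\eps\le1/2$, $0\le\eta<1$ and $n\le N(\eps)$. For every estimator that uses $n$ draws in Huber's model with noise rate $\eta$, there are $f\in\CSI(c,d,g)$ and a noise density for which $\E\,\dtv(\hat f,f)\ge(\eps+\eta)/C$.
\end{theorem}

Let $\eps_n=\inf\{\eps\in(0,1/2]:N(\eps)\le n\}$, with $\eps_n=1/2$ if there is no such $\eps$. The function $N$ is decreasing. Applying Theorem~\ref{thm:lb} at $\eps_n/2$, and Theorem~\ref{thm:main} at $2\eps_n$ when $\eps_n\le1/4$, gives the following.

\begin{corollary}
If $\CSI(c/2,d,g)\neq\emptyset$, then for all $n$ and $\eta$ the minimax expected total variation error over $\CSI(c,d,g)$ lies between $(\eps_n+\eta)/C$ and $C(\eps_n+\eta)$.
\end{corollary}

The table gives the resulting sample complexities for fixed $c,d,g$ as $\eps\to0$, with $L=\log(1/\eps)$. For polynomial tails, (\ref{eq:DLS}) is finite only when $\alpha>2$.
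\begin{center}
\begin{tabular}{l|l|l}
tail bound & upper bound of \cite{DLS} & exact order\\ \hline
bounded support & $\eps^{-d-2}L^{2d+1}$ & $\eps^{-d-2}$\\
$e^{-\Theta(t)}$ & $\eps^{-d-2}L^{3d+1}$ & $\eps^{-d-2}$\\
$\Theta(t^{-\alpha})$, $\alpha>d$ & $\eps^{-d-2-d/\alpha}L^{2d+1}$ & $\eps^{-d-2}$\\
$\Theta(t^{-\alpha})$, $\alpha=d$ & $\eps^{-d-3}L^{2d+1}$ & $\eps^{-d-2}L^2$\\
$\Theta(t^{-\alpha})$, $\alpha<d$ & $\eps^{-d-2-d/\alpha}L^{2d+1}$ & $\eps^{-d-1-d/\alpha}$
\end{tabular}
\end{center}

\noindent{\bf Learning in high dimension.}
The factor hidden in the running time $O_d(n)$ is $\exp(d^{O(d)})$. A second algorithm avoids it, at the price of a square root in the error.

\begin{theorem}\label{thm:fast}
Under the hypotheses of Theorem~\ref{thm:main}, the algorithm \textsf{fit-squares} runs in time $2^{O(d)}n\log(1/\eps)$ and outputs a density $\hat f$ with $\dtv(\hat f,f)\le C\sqrt{\eps+\eta}$ in expectation. If also $n\ge\eps^{-2}\ln(2/\delta)$, then this bound holds with probability at least $1-\delta$.
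\end{theorem}

We do not know whether the error of Theorem~\ref{thm:main} can be achieved in the time of Theorem~\ref{thm:fast}.

Let $g_R(t)=1$ for $t<R$ and $g_R(t)=0$ otherwise, so that $N(\eps)=\eps^{-2}(cR/(\eps\sqrt d))^d$. Theorem~\ref{thm:lb} applies when $cR\ge2\sqrt d$, as the uniform density on a ball shows. Kernel estimates lose almost all of the factor $\sqrt d$ in this formula.

\begin{theorem}\label{thm:kernel}
Let $cR\ge2\sqrt d$, $0<\eps\le1/16$, and let $K\in L_1(\R^d)$ be arbitrary. Suppose that the estimate $\hat f=\frac1n\sum_iK(\cdot-x_i)$, computed from $n$ noiseless draws, has $\E\|\hat f-f\|_1\le\eps$ for every $f\in\CSI(c,d,g_R)$. Then
\[
n\ge\left(\frac{cR}{C\eps\sqrt{\ln(2d)}}\right)^d.
\]
\end{theorem}

\subsection{Our approach}

We cut $\R^d$ into cubes of side $h=\Theta(\eps/c)$, which we call blocks. The sample size $N(\eps)$ is enough to estimate $2^{O(d)}$ parameters in every block. The difficulty is that a block has diameter $h\sqrt d$, so shift-invariance does not make $f$ nearly constant on it. Shrinking the blocks by a factor $\sqrt d$ would multiply their number by $d^{d/2}$.

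In Section~\ref{sec:cube} we show that $f$ can nevertheless be approximated, with total $L_1$ error $O(ch)$, by using a fixed space of at most $4^d$ cosines in each block. By duality and the coarea formula, it is enough to bound the integral of a bounded high-frequency function over a set in terms of the perimeter of the set. We run the heat flow on the function and follow an extremal set. Extremality controls the mean curvature of that set, and hence the Fisher information of its smoothed boundary measure. This makes dimension-free $L_2$ arguments available near the boundary.

In Section~\ref{sec:main} we fit each block by a minimum distance estimate. A corrupted point affects at most two blocks, and empty blocks cost no time. So there is no need to locate the mean or truncate the tails, and $I_g$ disappears. In Section~\ref{sec:fast} we instead approximate $\sqrt f$ and maximize the likelihood over sums of squares, which is a convex problem.

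\medskip\noindent{\bf The lower bounds.}
In Section~\ref{sec:lb} we apply Assouad's method at all dyadic distances from the origin at once, placing at each distance a constant fraction of the mass that $g$ allows. In Section~\ref{sec:kernel} we show that a kernel with small bias has a constant amount of absolute mass within distance $O(\eps\sqrt{\ln(2d)}/c)$ of the origin, which forces a large variance.

\subsection{Related work}

The closest work is \cite{DLS}. For fixed $d$ and bounded support, $n^{-1/(d+2)}$ is the classical rate for one derivative, and it is also classical that $\int\sqrt f$ governs the stochastic part of the $L_1$ error \cite{DG85,HK92}. Goldenshluger and Lepski \cite{GL14} treat Nikol'skii classes on $\R^d$, including $L_1$ loss under a tail dominance condition. Uppal, Singh and P\'oczos \cite{USP20} treat Besov classes under Huber noise. These works regard $d$ as fixed. McDonald \cite{McD17} lets $d$ grow, and studies kernel estimates under $L_p$ loss for $p\ge2$ and $n$ large in terms of $d$. We know of no earlier bounds for $\CSI(c,d,g)$ that match for every $g$ or uniformly in $d$. For log-concave densities, the main application in \cite{DLS}, convexity gives faster rates \cite{KDR19}, and we do not pursue that case.

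Dimension-free $L_1$ approximation in terms of surface area has been studied for bounded functions on Gaussian space \cite{KOS08,PSW26}. The sharper of these results smooths the function and truncates its expansion. This loses a logarithm and needs an $L_2$ bound that our densities lack, so we prove the approximation lemma we use from scratch. The use of heat flow to compare volume integrals with perimeter follows Ledoux \cite{Led94}.

The minimum distance estimate is due to Yatracos \cite{Yat85}. Our analysis of the likelihood uses a standard device for convex models \cite{vdG00}; the robustness of maximum likelihood in such models appears in \cite{BB18}. Sum-of-squares models for densities are studied in \cite{MBR20}. The product bump in our lower bound appears in work on spherical cubes \cite{KORW08}, and a variant is used in \cite{KL26}.

\section{Preliminaries}

Let $B(r)$ be the ball of radius $r$ about the origin and $U_r$ the uniform density on it. We use
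\begin{equation}\label{eq:vol}
\vol B(r)\le\big(\sqrt{2\pi e}\;r/\sqrt d\big)^d,\qquad 3\sqrt{2\pi e}<13.
\end{equation}
We write $f(S)=\int_Sf$ and $\dtv(f,f')=\frac12\|f-f'\|_1$, and we set $\sgn0=1$.

\subsection{Shift-invariance}

The functional $\si$ is a seminorm, and convolution with a density does not increase it. For continuously differentiable $u$ it equals $\sup_{|v|=1}\|v\cdot\nabla u\|_1$.

\begin{lemma}\label{lem:basic}
Let $f$ be a density with $\si(f)\le c$.
\begin{enumerate}
\item[(a)] If $f$ is smooth, then $\int|\nabla f|\le2c\sqrt d$.
\item[(b)] Every ball of radius $t$ has probability at most $2ct/\sqrt d$ under $f$.
\item[(c)] $\si(U_t)\le\sqrt d/t$.
\item[(d)] The density $b(x)=\prod_i2\sin^2(\pi x_i)$ on $[0,1]^d$ has $\si(b)\le2\pi$ and $\|b\|_2^2=(3/2)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a standard Gaussian vector $G$ we have $\sqrt{2/\pi}\int|\nabla f|=\E\|G\cdot\nabla f\|_1\le c\,\E|G|\le c\sqrt d$.

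(b) By translating and mollifying, assume that the ball is $B(t)$ and $f$ is smooth. The field $X(x)=x/\max(t,|x|)$ has $|X|\le1$. Its divergence is $d/t$ in $B(t)$ and nonnegative outside. Hence $(d/t)f(B(t))\le\int f\dv X\le\int|\nabla f|$.

(c) Let $\omega_d=\vol B(1)$. On each line parallel to $z$ that meets $B(t)$, the ball and its shift by $z$ differ in length at most $2|z|$. So $\si(U_t)\le2\omega_{d-1}/(t\omega_d)$. Moreover $2\omega_{d-1}=\int_{S^{d-1}}|v_1|\,dv\le d\omega_d/\sqrt d$.

(d) Under $b$, the functions $\partial_i\ln b=2\pi\cot(\pi x_i)$ are independent, with mean $0$ and variance $4\pi^2$. Thus $\|v\cdot\nabla b\|_1\le2\pi|v|$ by Cauchy--Schwarz. Finally, $\int_0^14\sin^4(\pi x)\,dx=3/2$.
\end{proof}

\subsection{A dyadic form of $N(\eps)$}\label{sec:dyadic}

Suppose that $\CSI(c,d,g)\ne\emptyset$ and $\eps\le1/2$. Put $t_j=2^j\sqrt d/(16c)$ for $j\ge0$. Lemma~\ref{lem:basic}(b) gives $g(t_0)\ge g(t_1)\ge3/4$, so $g^{-1}(\eps)\ge t_1$. Let $J\ge0$ be the largest index with $t_J<g^{-1}(\eps)$. Then $g(t_J)>\eps$, and every $f$ in the class has $\Pr[|x-\mu_f|\ge t_{J+1}]\le\eps$. Define
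\[
\Sigma=\sum_{j=0}^J2^{jd/2}\sqrt{g(t_j)}.
\]

\begin{lemma}\label{lem:dyadic}
$2^d\,\eps^{1+d/2}\sqrt{N(\eps)}\le\Sigma\le4^{d+1}\eps^{1+d/2}\sqrt{N(\eps)}$.
\end{lemma}

\begin{proof}
By (\ref{eq:N}), $4^d\eps^{1+d/2}\sqrt{N(\eps)}=t_0^{-d/2}\int_0^{g^{-1}(\eps)}\sqrt{g(t)}\,d(t^{d/2})$. The intervals $(t_j/2,t_j)$ with $0\le j\le J$ contribute at least $(1-2^{-d/2})\Sigma\ge\Sigma/4$ to the right side. The intervals $(0,t_1]$ and $(t_j,t_{j+1}]$ with $1\le j\le J$ cover the range of integration. As $g(t_0)\ge3/4$, they contribute at most $2^{d/2}\sqrt{4/3}\,\Sigma\le2^d\Sigma$.
\end{proof}

\subsection{Heat flow and perimeter on a torus}\label{sec:torus}

Let $\T=(\R/\ell\mathbb Z)^d$ with Lebesgue measure, where $\ell>0$ is arbitrary. Let $\cP_\Omega$ be the space of real trigonometric polynomials $\sum_\xi a_\xi e^{i\xi\cdot x}$ on $\T$ whose frequencies satisfy $|\xi|\le\Omega$. Let $\Pi$ be the orthogonal projection onto $\cP_1$.

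The heat semigroup is $P_tu(x)=\E\,u(x+G_t)$, where $G_t$ is a centered Gaussian vector with covariance $2t$ times the identity. Its kernel on $\T$ is denoted $p_t$. It multiplies the frequency $\xi$ by $e^{-t|\xi|^2}$, so Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|(1-\Pi)r\|_2\le\|\nabla r\|_2,\qquad\|(1-\Pi)P_tr\|_2\le e^{-t}\|r\|_2.
\end{equation}
The Fisher information of a smooth positive density $w$ on $\T$ is $I(w)=\int|\nabla w|^2/w=4\|\nabla\sqrt w\|_2^2$. Cauchy--Schwarz, applied to the convolution and to the periodization of the Gaussian respectively, gives
\begin{equation}\label{eq:fisher}
I(P_tw)\le I(w),\qquad\int\frac{(\nu\cdot\nabla p_t)^2}{p_t}\le\frac1{2t}\quad\text{for every unit vector }\nu.
\end{equation}

The following facts can be found in \cite[Chapters 12, 13 and 17]{Mag12}. They are stated there in $\R^d$, and pass to $\T$ by a partition of unity.

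\begin{fact}\label{fact:per}
Let $d\ge2$. A set $E\subseteq\T$ of finite perimeter has a boundary measure $\mu_E$, of total mass $\Per(E)$, and a unit normal $\nu$, such that $\int_E\dv X=\int X\cdot\nu\,d\mu_E$ for every smooth vector field $X$. Furthermore:
\begin{enumerate}
\item[(a)] $\Per$ is lower semicontinuous in $L_1$, and the sets with perimeter at most a given number form a compact family in $L_1$.
\item[(b)] If $E_a$ is the image of $E$ under $x\mapsto x+aX(x)$ and $v$ is smooth, then at $a=0$
\[
\frac d{da}\Per(E_a)=\int\big(\dv X-\nu\cdot(\nabla X)\nu\big)\,d\mu_E,\qquad\frac d{da}\int_{E_a}v=\int v\,X\cdot\nu\,d\mu_E.
\]
\item[(c)] If $u\ge0$ is Lipschitz, then $\int|\nabla u|=\int_0^\infty\Per(\{u>a\})\,da$.
\end{enumerate}
\end{fact}

\section{A restricted problem: approximating a density on one cube}\label{sec:cube}

The \emph{blocks} of side $h$ are the cubes $Q=a+[0,h)^d$ with $a\in h\mathbb Z^d$. Let $V_Q$ be the space of functions on $Q$ spanned by
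\[
\prod_{i=1}^d\cos\frac{\pi k_i(x_i-a_i)}h,\qquad k\in\mathbb Z_{\ge0}^d,\quad|k|^2\le d.
\]
Each such $k$ has $\sum_ik_i\le d$, so $\dim V_Q\le\binom{2d}d\le4^d$.

\begin{lemma}\label{lem:approx}
For every density $f$ with $\si(f)\le c$ and every $h>0$,
\[
\text{(a)}\quad\sum_Q\dist_{L_1(Q)}(f,V_Q)\le C_0\,ch,\qquad\qquad\text{(b)}\quad\sum_Q\dist_{L_2(Q)}(\sqrt f,V_Q)^2\le ch.
\]
\end{lemma}

We first work on the torus of Section~\ref{sec:torus}. Call a function $\phi$ on $\T$ \emph{high} if $|\phi|\le1$ and $\phi$ is orthogonal to $\cP_2$. The heat flow preserves this property. A product of two members of $\cP_1$ lies in $\cP_2$, so $\Pi(\phi\,\Pi r)=0$ for high $\phi$. Therefore
\begin{equation}\label{eq:high}
\|\Pi(\phi r)\|_2\le\|(1-\Pi)r\|_2\qquad\text{for high $\phi$ and all }r\in L_2(\T).
\end{equation}

The next lemma says that the heat flow damps a high function on average under any density with small Fisher information.

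\begin{lemma}\label{lem:decay}
Let $\phi$ be high, let $w$ be a smooth positive density on $\T$, and let $t,\tau>0$. Then
\begin{align}
\int(P_t\phi)^2\,w&\le e^{-2t}+I(w)/2,\label{eq:L2}\\
\int|P_{t+\tau}\phi|\,w&\le2e^{-\tau}+\sqrt{\tau I(w)}\,\sqrt{e^{-2t}+I(w)/2}.\label{eq:L1}
\end{align}
\end{lemma}

\begin{proof}
Put $r=\sqrt w$, $v=P_t\phi$ and $a(t)=\|vr\|_2^2\le1$. Integration by parts gives
\[
a'(t)=-2\int\nabla v\cdot\nabla(vr^2)=-2\|\nabla(vr)\|_2^2+2\|v\nabla r\|_2^2.
\]
By (\ref{eq:parseval}) and (\ref{eq:high}), $\|\nabla(vr)\|_2^2\ge a-\|\Pi(vr)\|_2^2\ge a-\|\nabla r\|_2^2$. Since $|v|\le1$, we get $a'\le-2a+I(w)$, which implies (\ref{eq:L2}).

For (\ref{eq:L1}), let $\tilde r=P_\tau r$ and write
\[
w(x)P_\tau v(x)=r(x)P_\tau(v\tilde r)(x)+\E\Big[r(x)\,v(x+G_\tau)\,\big(r(x)-\tilde r(x+G_\tau)\big)\Big].
\]
By Cauchy--Schwarz, (\ref{eq:parseval}) and (\ref{eq:high}), the $L_1$ norm of the first term is at most
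\[
\|P_\tau(v\tilde r)\|_2\le\|\Pi(v\tilde r)\|_2+e^{-\tau}\le\|(1-\Pi)\tilde r\|_2+e^{-\tau}\le2e^{-\tau}.
\]
By Cauchy--Schwarz in $(x,G_\tau)$, the $L_1$ norm of the second term is at most
\[
\Big(\int v^2\,P_\tau w\Big)^{1/2}\Big(\E\|r-\tilde r(\cdot+G_\tau)\|_2^2\Big)^{1/2}.
\]
Applying (\ref{eq:L2}) to the density $P_\tau w$ and using (\ref{eq:fisher}) gives $\int v^2P_\tau w\le e^{-2t}+I(w)/2$. Jensen's inequality gives
\[
\E\|r-\tilde r(\cdot+G_\tau)\|_2^2\le\E\|r-r(\cdot+G_{2\tau})\|_2^2\le\E\|G_{2\tau}\cdot\nabla r\|_2^2=\tau I(w).\qedhere
\]
\end{proof}

We apply this to the smoothed boundary measure of an extremal set.

\begin{lemma}\label{lem:extremal}
Let $d\ge2$, let $\phi$ be high, and let $t>0$ and $\gamma\ge1$. If $E$ maximizes $\int_EP_t\phi-\gamma\Per(E)$, then
\[
\Big|\int_E\Delta P_t\phi\Big|\le\beta(t)\Per(E),\qquad\text{where }\beta(t)=C_1\min(t^{-1/2},t^{-9/8}).
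\]
\end{lemma}

\begin{proof}
The integral equals $\int\nu\cdot\nabla P_t\phi\,d\mu_E$, so we may assume that $\Per(E)>0$. Put
\[
\mu=\mu_E/\Per(E),\qquad s=t/3,\qquad w=p_s*\mu,\qquad v=P_{2s}\phi,\qquad H=P_t\phi/\gamma.
\]

\emph{The Fisher information of $w$.} Apply Fact~\ref{fact:per}(b) with $X=\zeta e_i$, where $\zeta$ is smooth and $e_i$ is a coordinate vector. Since $E$ is a maximizer, we obtain the vector identity
\[
\int\nabla\zeta\,d\mu=\int(\nu\cdot\nabla\zeta+H\zeta)\,\nu\,d\mu.
\]
With $\zeta(y)=p_s(x-y)$ it reads
\[
\nabla w(x)=\int\Big(\nu(y)\cdot\nabla\ln p_s(x-y)-H(y)\Big)\,\nu(y)\,p_s(x-y)\,d\mu(y).
\]
By Cauchy--Schwarz,
\[
\frac{|\nabla w(x)|^2}{w(x)}\le\int\Big(\nu(y)\cdot\nabla\ln p_s(x-y)-H(y)\Big)^2p_s(x-y)\,d\mu(y).
\]
Integrate over $x$. The cross term vanishes because $\int\nabla p_s=0$, so (\ref{eq:fisher}) gives $I(w)\le1/(2s)+\int H^2d\mu$. Also $H^2\le(P_sv)^2\le P_s(v^2)$, so (\ref{eq:L2}) gives
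\[
\int H^2\,d\mu\le\int v^2w\le e^{-4s}+I(w)/2.
\]
Since $w$ is smooth and positive, $I(w)$ is finite. Rearranging, $I(w)\le1/s+2e^{-4s}\le2/s$.

\emph{The size of $v$.} We always have $\int|v|w\le1$. For $s\ge1$, use (\ref{eq:L1}) with $\tau=s^{1/3}$ and with $2s-\tau\ge s$ in place of $t$. This yields
\[
\int|v|\,w\le2e^{-s^{1/3}}+2s^{-5/6}\le Cs^{-5/6}.
\]

\emph{Conclusion.} For a standard Gaussian vector $G$, we have $\nu\cdot\nabla P_sv(y)=(2s)^{-1/2}\,\E[v(y+\sqrt{2s}\,G)\,G\cdot\nu]$. H\"older's inequality in $(y,G)$, together with $\E(G\cdot\nu)^4=3$ and $|v|^{4/3}\le|v|$, gives
\[
\int|\nu\cdot\nabla P_t\phi|\,d\mu\le\frac{3^{1/4}}{\sqrt{2s}}\Big(\int|v|\,w\Big)^{3/4}\le Cs^{-1/2}\min(1,s^{-5/8}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:torus}
Every Lipschitz function $u\ge0$ on $\T$ satisfies
\[
\dist_{L_1}(u,\cP_2)\le C_2\int|\nabla u|,\qquad\dist_{L_2}(\sqrt u,\cP_2)^2\le\frac12\int|\nabla u|.
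\]
\end{lemma}

\begin{proof}
For the first inequality we may assume that $d\ge2$, by adding a dummy variable and then averaging over it. The function $\beta$ is integrable on $(0,\infty)$. Put $\gamma(t)=1+\int_t^\infty\beta$ and $C_2=\gamma(0)$. Fix a high $\phi$, and for $t\ge0$ let
\[
F_E(t)=\int_EP_t\phi-\gamma(t)\Per(E),\qquad\Lambda(t)=\sup_EF_E(t).
\]
Comparison with the empty set shows that only sets with $\Per(E)\le\vol\T$ matter. For these sets the functions $F_E$ are equicontinuous, so $\Lambda$ is continuous on $[0,\infty)$. The supremum is attained, by Fact~\ref{fact:per}(a).

If $E$ is a maximizer at time $t>0$, then Lemma~\ref{lem:extremal} gives
\[
F_E'(t)=\int_E\Delta P_t\phi+\beta(t)\Per(E)\ge0.
\]
Since $\Lambda\ge F_E$ with equality at $t$, the lower right Dini derivative of $\Lambda$ is nonnegative at every $t>0$. Hence $\Lambda$ is nondecreasing. But $\phi$ has mean zero, so $\Lambda(t)\le\|P_t\phi\|_1\to0$ as $t\to\infty$. Thus $\Lambda(0)\le0$, which means that $\int_E\phi\le C_2\Per(E)$ for all $E$. By Fact~\ref{fact:per}(c),
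\[
\int u\phi=\int_0^\infty\Big(\int_{\{u>a\}}\phi\Big)\,da\le C_2\int|\nabla u|.
\]
By the Hahn--Banach theorem, the supremum of the left side over high $\phi$ is $\dist_{L_1}(u,\cP_2)$.

For the second inequality let $r=\sqrt u$. Parseval's identity and $(\sqrt a-\sqrt b)^2\le|a-b|$ give
\begin{align*}
(1-e^{-1})\dist_{L_2}(r,\cP_2)^2&\le\langle r,r-P_{1/4}r\rangle=\tfrac12\E\|r(\cdot+G_{1/4})-r\|_2^2\\
&\le\tfrac12\E\|G_{1/4}\cdot\nabla u\|_1=\frac1{2\sqrt\pi}\int|\nabla u|,
\end{align*}
and $\sqrt\pi(1-e^{-1})>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Both left sides are continuous in $f$ for the $L_1$ norm, so by mollifying we may assume that $f$ is smooth. Rescaling space preserves the left sides and the product $ch$, so we may assume that $h=\pi\sqrt d/2$.

Translate a block $Q$ to $[0,h)^d$. Reflect the restriction of $f$ to $Q$ in each coordinate to get a Lipschitz function $u$ on the torus of side $2h$. The frequencies of this torus are $\pi k/h$ with $k\in\mathbb Z^d$, and $|\pi k/h|\le2$ exactly when $|k|^2\le d$. Average an approximation to $u$ or $\sqrt u$ from $\cP_2$ over the $2^d$ reflections. This does not increase its error, and the result restricts to a member of $V_Q$. After dividing by $2^d$, Lemma~\ref{lem:torus} gives
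\[
\dist_{L_1(Q)}(f,V_Q)\le C_2\int_Q|\nabla f|,\qquad\dist_{L_2(Q)}(\sqrt f,V_Q)^2\le\frac12\int_Q|\nabla f|.
\]
Sum over $Q$, and use $\int|\nabla f|\le2c\sqrt d=4ch/\pi$ from Lemma~\ref{lem:basic}(a).
\end{proof}

\section{Noise-tolerant density estimation for $\CSI(c,d,g)$}\label{sec:main}

This section proves Theorem~\ref{thm:main}. Theorems~\ref{thm:main} and~\ref{thm:fast} are trivial when $\eps>2^{-12}$, so here and in Section~\ref{sec:fast} we assume that $\eps\le2^{-12}$. We use blocks of side
\[
h=256\,\eps/c.
\]
Their diameter $h\sqrt d$ is at most $t_0$. Fix $f\in\CSI(c,d,g)$ and $n\ge N(\eps)$, and let $y_1,\dots,y_n$ be the corrupted sample.

\subsection{A uniform deviation bound}

We need two standard facts \cite[Chapters 3 and 4]{DL01}. The signs of the functions in a $D$-dimensional linear space form a class of VC dimension at most $D$. For such a class $S$, any points $x_1,\dots,x_k$, and independent uniform signs $\sigma_i$, one has $\E\sup_{s\in S}|\sum_i\sigma_is(x_i)|\le C_3\sqrt{Dk}$.

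\begin{lemma}\label{lem:dev}
For each block $Q$, fix a linear space $W_Q$ of functions on $Q$, of dimension at most $16^d$. Let
\[
\Xi=\sum_Q\ \sup_{q\in W_Q}\Big|\frac1n\sum_{i:\,y_i\in Q}\sgn q(y_i)-\int_Qf\sgn q\Big|.
\]
Then $\Xi\le2\eta+C\eps$ in expectation. If $n\ge\eps^{-2}\ln(2/\delta)$, this also holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
In both noise models we can couple the sample with independent draws $x_1,\dots,x_n$ from $f$, so that the number $m$ of indices with $x_i\ne y_i$ is either at most $\eta n$ or binomial with mean at most $\eta n$. Let $Z=\sum_QZ_Q$ be defined like $\Xi$, using the $x_i$. Then $\Xi\le Z+2m/n$. The trivial bound, symmetrization and the facts above give
\[
\E Z_Q\le\min\Big(2f(Q),\ 2C_3\,4^d\sqrt{f(Q)/n}\Big).
\]

Sort the blocks by their distance from $\mu_f$. Those at distance at least $t_{J+1}$ have total mass at most $\eps$, and contribute at most $2\eps$ to $\E Z$. Let group $0$ consist of the blocks at distance less than $t_1$. For $1\le j\le J$, let group $j$ consist of those at distance in $[t_j,t_{j+1})$.

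For every $j\ge0$, group $j$ has mass at most $\frac43g(t_j)$ and lies in a ball of radius $t_{j+1}+h\sqrt d\le3t_j$. By (\ref{eq:vol}) it has at most $(13t_j/(h\sqrt d))^d\le(2^j/(256\eps))^d$ blocks. Cauchy--Schwarz within each group and Lemma~\ref{lem:dyadic} give
\[
\sum_{j=0}^J\ \sum_{Q\text{ in group }j}\sqrt{f(Q)}\le2(256\eps)^{-d/2}\,\Sigma\le8\cdot4^{-d}\eps\sqrt{N(\eps)}.
\]
Hence $\E Z\le(2+16C_3)\eps$, which proves the bound in expectation.

Changing one $x_i$ changes $Z$ by at most $2/n$. By the inequalities of McDiarmid and Hoeffding, each of the events $Z>\E Z+2\eps$ and $m/n>\eta+\eps$ has probability at most $e^{-2n\eps^2}\le\delta/2$.
\end{proof}

\subsection{The algorithm}

Divide each block into $d^d$ cubical \emph{cells} of side $h/d$. Let $\cA$ be the operator that replaces a function by its average on each cell, and let $W_Q=\cA V_Q$. The cells serve only to make the computation finite. Define the seminorm
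\[
\|u\|_Q=\max_{q\in W_Q}\Big|\int_Qu\sgn q\Big|.
\]
It is at most $\|u\|_{L_1(Q)}$, with equality when $u\in W_Q$. The algorithm \textsf{fit-blocks} is as follows.
\begin{enumerate}
\item Compute the histogram density $\bar f$ of the sample on the cells.
\item In each block $Q$ that contains a sample point, find $\hat q_Q\in W_Q$ minimizing $\|\hat q_Q-\bar f\|_Q$. In the other blocks the minimizer is $\hat q_Q=0$. Let $\hat q$ equal $\hat q_Q$ on each $Q$.
\item Output the density $\hat f$ proportional to $\max(\hat q,0)$, or any density if this function is zero.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Accuracy.} Write $\cA=\cA_1\cdots\cA_d$, where $\cA_i$ averages over intervals of length $h/d$ in coordinate $i$. Each $\cA_i$ is an $L_1$ contraction. For smooth $f$ we have $\|f-\cA_if\|_1\le(h/d)\|\partial_if\|_1\le ch/d$, and the bound $ch/d$ extends to all $f$ in the class by mollification. Telescoping gives $\|f-\cA f\|_1\le ch$.

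By Lemma~\ref{lem:approx}(a) there are $q_Q\in W_Q$ with $\sum_Q\|q_Q-\cA f\|_{L_1(Q)}\le C_0ch$. The choice of $\hat q_Q$ gives
\[
\|\hat q_Q-q_Q\|_{L_1(Q)}=\|\hat q_Q-q_Q\|_Q\le2\|q_Q-\bar f\|_Q\le2\|q_Q-\cA f\|_{L_1(Q)}+2\|\cA f-\bar f\|_Q.
\]
The signs of members of $W_Q$ are constant on cells, so $\sum_Q\|\cA f-\bar f\|_Q=\Xi$. Summing over blocks,
\[
\|\hat q-f\|_1\le(1+3C_0)\,ch+2\Xi.
\]
Taking the positive part does not increase the $L_1$ error, and normalizing at most doubles it. Thus $\dtv(\hat f,f)\le\|\hat q-f\|_1$. This also holds when $\hat q\le0$, since the right side is then at least $1$. Lemma~\ref{lem:dev} and $ch=256\eps$ now give both error bounds.

\emph{Complexity analysis.} Step 1 takes time $O(dn)$. The spaces $W_Q$ are translates of one another. Their sign patterns can be listed once, by solving a linear feasibility problem for each of the $2^{d^d}$ candidates. Step 2 then solves at most $n$ linear programs, each with at most $4^d+1$ variables and $2^{d^d+1}$ constraints. Step 3 is a sum over the cells of the occupied blocks. The total time is $O_d(n)$. \qed

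\section{Efficiently learning shift-invariant densities in high dimension}\label{sec:fast}

This section proves Theorem~\ref{thm:fast}. Let $\Phi_Q(x)\in\R^D$, where $D\le4^d$, be the vector of the cosine products spanning $V_Q$, scaled to be orthonormal in $L_2(Q)$. Let $\mathcal M$ be the convex set of densities $p$ of the form
\[
p(x)=\Phi_Q(x)^\top A_Q\Phi_Q(x)\quad\text{for }x\in Q,\qquad A_Q\succeq0,\qquad\sum_Q\tr A_Q=1.
\]
The algorithm \textsf{fit-squares} outputs a density $\hat f\in\mathcal M$ for which $\frac1n\sum_i\ln\hat f(y_i)$ is within $\eps$ of its maximum over $\mathcal M$.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Accuracy.} Let $r$ be the orthogonal projection of $\sqrt f$ onto $V_Q$ in each block. Lemma~\ref{lem:approx}(b) gives $\|r-\sqrt f\|_2^2\le ch\le1/16$. So $p=r^2/\|r\|_2^2$ belongs to $\mathcal M$, and $e=\sqrt f-\sqrt p$ satisfies $\|e\|_2\le2\sqrt{ch}$. Put
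\[
\psi=\frac{p-\hat f}{p+\hat f}\quad(\text{with $\psi=1$ where }p=\hat f=0),\qquad\Gamma^2=\int\psi^2\,(p+\hat f).
\]
Since $(p+\hat f)/2\in\mathcal M$,
\[
\eps\ge\frac1n\sum_i\ln\frac{p(y_i)+\hat f(y_i)}{2\hat f(y_i)}=-\frac1n\sum_i\ln\big(1-\psi(y_i)\big)\ge\frac1n\sum_i\psi(y_i).
\]
Let $W_Q$ now be the span of the products of two members of $V_Q$. Its dimension is at most $16^d$. Define $\Xi$ as in Lemma~\ref{lem:dev}. The identity
\[
\psi=\frac12\int_{-1}^1\sgn\big((1-a)p-(1+a)\hat f\big)\,da
\]
expresses $\psi$ as an average of functions that are, on each block, signs of members of $W_Q$. Hence $\int\psi f\le\eps+\Xi$.

On the other hand, $\int\psi\,(p+\hat f)=0$ and $\int\psi\,(p-\hat f)=\Gamma^2$, so $\int\psi p=\Gamma^2/2$. Using $f=p+2e\sqrt p+e^2$ and $|\psi|\le1$,
\[
\int\psi f\ge\Gamma^2/2-2\Gamma\|e\|_2-\|e\|_2^2\ge\Gamma^2/4-5\|e\|_2^2.
\]
Therefore $\Gamma^2\le4(\eps+\Xi+20ch)$. By Cauchy--Schwarz, $\dtv(\hat f,p)\le\Gamma$ and $\dtv(p,f)\le\|e\|_2$. Lemma~\ref{lem:dev} and Jensen's inequality give the stated bounds.

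\emph{Complexity analysis.} If $Q$ contains $n_Q$ sample points, then the optimal value of $\tr A_Q$ is $n_Q/n$. It remains to maximize, in each occupied block and to within $\eps$, the concave function
\[
\frac1{n_Q}\sum_{i:\,y_i\in Q}\ln\big(\Phi_Q(y_i)^\top A\,\Phi_Q(y_i)\big)
\]
over $A\succeq0$ with $\tr A=1$. The vectors $\Phi_Q(y_i)$ are nonzero, as one basis function is constant. Requiring all eigenvalues of $A$ to be at least $\eps/(4D)$ lowers the optimum by at most $-\ln(1-\eps/4)\le\eps/2$. On this smaller domain the objective varies by at most $\ln(4D/\eps)$, and the ratio of the domain's circumradius to its inradius is $O(D)$. So the ellipsoid method \cite[Section 2.2]{Bub15} reaches accuracy $\eps/2$ in $\mathrm{poly}(D)\log(1/\eps)$ steps, each costing $\mathrm{poly}(D)\,n_Q$ operations. Summing over the blocks gives $2^{O(d)}n\log(1/\eps)$.
\end{proof}

\section{Learning $\CSI(c,d,g)$ requires $N(\eps)$ samples}\label{sec:lb}

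This section proves Theorem~\ref{thm:lb}. We assume its hypotheses and use the notation of Section~\ref{sec:dyadic}.

\subsection{Assouad's lemma}

We use the following form of Assouad's lemma \cite{Ass83}.

\begin{lemma}\label{lem:assouad}
Let $f_\sigma$, for $\sigma\in\{\pm1\}^{\mathcal I}$, be densities, and let $S_\iota$, for $\iota\in\mathcal I$, be disjoint sets. Suppose that whenever $\sigma$ and $\sigma'$ differ only at $\iota$, we have $\int_{S_\iota}|f_\sigma-f_{\sigma'}|\ge\alpha_\iota$ and $D_{KL}(f_\sigma\|f_{\sigma'})\le1/(2n)$. Then every estimator using $n$ draws has $\E_\sigma\|\hat f-f_\sigma\|_1\ge\frac14\sum_\iota\alpha_\iota$ for some $\sigma$.
\end{lemma}

\begin{proof}
For such a pair, the laws of the two samples have total variation distance at most $1/2$, by Pinsker's inequality. So the two expected $L_1(S_\iota)$ errors sum to at least $\alpha_\iota/2$. Average over $\sigma$ and sum over $\iota$.
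\end{proof}

\subsection{The hard family of densities}

Let $k$ be an even integer in $[500/\eps,1000/\eps]$. Put
\[
a_j=g(t_j)-g(t_{j+1})\quad(0\le j<J),\qquad a_J=g(t_J),\qquad A_j=\frac1n\Big(\frac{2^jk}{13}\Big)^d.
\]
Then $\sum_{i\ge j}a_i=g(t_j)$ and $a_J>\eps$. The next lemma chooses how much mass to perturb at each scale.

\begin{lemma}\label{lem:weights}
There are $u_0,\dots,u_J\ge0$ with $u_j\le\min(a_j,\sqrt{a_jA_j})$ and $\sum_ju_j=\eps$.
\end{lemma}

\begin{proof}
It suffices to show that the minima sum to at least $\eps$. If $A_J\ge\eps$, the last one alone does. So assume that $A_J<\eps$. From $\sqrt{g(t_j)}\le\sum_{i\ge j}\sqrt{a_i}$ and a geometric sum we get $\Sigma\le4\sum_i2^{id/2}\sqrt{a_i}$. By Lemma~\ref{lem:dyadic} and $n\le N(\eps)$,
\[
\sum_j\sqrt{a_jA_j}\ge\Big(\frac k{13}\Big)^{d/2}\frac\Sigma{4\sqrt n}\ge\Big(\frac{k\eps}{13}\Big)^{d/2}\frac{2^d\eps}4\ge3\eps.
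\]
The indices with $a_j<A_j$ contribute at most $\sum_jA_j\le2A_J<2\eps$ to the left side. The other indices therefore contribute at least $\eps$, and for them the minimum is $\sqrt{a_jA_j}$.
\end{proof}

Let $s_j=t_j/(2\sqrt d)$ and $\ell=s_0/k=1/(32ck)$. The box $(s_j,2s_j)^d$ lies in $B(t_j)$. These boxes and their reflections through the origin are pairwise disjoint. Cut box $j$ into $(2^jk)^d$ cubes of side $\ell$, and group the cubes into $M_j=(2^jk)^d/2$ pairs.

For each cube, take the density $b$ of Lemma~\ref{lem:basic}(d) rescaled to that cube, and average it with its reflection through the origin. Write $b_{j,i,+1}$ and $b_{j,i,-1}$ for the two even densities obtained from pair $i$ in box $j$. For signs $\sigma=(\sigma_{j,i})$ define the density
\[
q_\sigma=\Big(1-\frac{g(t_0)+\eps}4\Big)U_{t_0}+\frac14\sum_{j=0}^J\Big(a_jU_{t_j}+\frac{u_j}{M_j}\sum_{i=1}^{M_j}b_{j,i,\sigma_{j,i}}\Big).
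\]

We now mix $q_\sigma$ into a member $f_0$ of $\CSI(c/2,d,g)$. By centering $f_0$ and averaging it with its reflection, we may assume that it is even. Let $\chi(x)=\min(1,\max(0,|x|/t_0-1))$. This function is $0$ on $B(t_0)$ and $1$ outside $B(t_1)$. Lemma~\ref{lem:basic}(b) gives $f_0(B(t_1))\le1/8$, so $\kappa=\int\chi f_0$ lies in $[7/8,1]$. With $\theta=10^{-6}$, our family is
\[
f_\sigma=(1-\theta\chi)f_0+\theta\kappa\,q_\sigma.
\]

\subsection{Membership in $\CSI(c,d,g)$}

\begin{lemma}\label{lem:member}
Every $f_\sigma$ belongs to $\CSI(c,d,g)$.
\end{lemma}

\begin{proof}
Each $f_\sigma$ is an even density with a finite first moment, so its mean is $0$. By Lemma~\ref{lem:basic}(c) and (d),
\[
\si(q_\sigma)\le\frac{\sqrt d}{t_0}+\frac\eps4\cdot\frac{2\pi}\ell=16c+16\pi k\eps c\le10^5c.
\]
The function $\chi$ has Lipschitz constant $1/t_0\le16c$. Hence $\si(f_\sigma)\le c/2+16\theta c+10^5\theta c\le c$.

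For the tail bound, consider three ranges of $t$. If $t\le t_0$, then $f_\sigma\ge f_0$ on $B(t)$. If $t_0<t<t_1$, then passing from $f_0$ to $f_\sigma$ removes mass at most $\theta/8$ from $B(t)$ and adds at least $\theta\kappa\,q_\sigma(B(t_0))\ge7\theta/16$. In both ranges the tail of $f_\sigma$ is at most that of $f_0$. If $t\ge t_1$, then the mass of $q_\sigma$ outside $B(t)$ is at most $\frac14\sum_{j:\,t_j>t}(a_j+u_j)\le g(t)$. So the mass of $f_\sigma$ there is at most $(1-\theta)g(t)+\theta g(t)$.
\end{proof}

\subsection{KL divergence and variation distance between neighbors}

\begin{lemma}\label{lem:neighbors}
If $\sigma$ and $\sigma'$ differ only at $(j,i)$, then $\|f_\sigma-f_{\sigma'}\|_1=\theta\kappa u_j/(2M_j)$ and $D_{KL}(f_\sigma\|f_{\sigma'})\le\theta/n$.
\end{lemma}

\begin{proof}
We have $f_\sigma-f_{\sigma'}=\pm\frac{\theta\kappa u_j}{4M_j}(b_{j,i,+1}-b_{j,i,-1})$, which gives the first claim. For the second we may assume that $u_j>0$, and hence $a_j>0$. On the support of the difference, $f_{\sigma'}\ge\theta\kappa a_j/(4\vol B(t_j))$. Lemma~\ref{lem:basic}(d) gives $\|b_{j,i,+1}-b_{j,i,-1}\|_2^2=(3/(2\ell))^d$. Since $t_j/\sqrt d=2\cdot2^jk\ell$, the bound (\ref{eq:vol}) gives $(3/(2\ell))^d\vol B(t_j)\le(13\cdot2^jk)^d$. Therefore
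\[
D_{KL}(f_\sigma\|f_{\sigma'})\le\int\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le\frac{\theta\kappa\,u_j^2}{4M_j^2a_j}\,(13\cdot2^jk)^d=\frac{\theta\kappa\,u_j^2}{n\,a_jA_j}\le\frac\theta n.\qedhere
\]
\end{proof}

\subsection{Putting it together}

A noiseless sample is allowed in Huber's model, since the noise density may equal the target. Let $S_{j,i}$ be the union of the two open cubes of pair $i$ in box $j$ and their reflections. Lemmas~\ref{lem:assouad}--\ref{lem:neighbors} show that every estimator has expected $L_1$ error at least
\[
\frac14\sum_jM_j\cdot\frac{\theta\kappa u_j}{2M_j}=\frac{\theta\kappa\eps}8
\]
on some member of $\CSI(c,d,g)$.

For the dependence on $\eta$, note that $\dtv(f_0,f_0(\cdot+z))$ is continuous in $z$, vanishes at $0$, and tends to $1$ as $|z|\to\infty$. So some translate $f_1$ of $f_0$ has $\dtv(f_0,f_1)=\eta$, and both densities are in the class. The function $(1-\eta)\max(f_0,f_1)$ has integral $1-\eta^2$, so it lies below some density $f'$. This $f'$ is a Huber corruption of rate $\eta$ of both $f_0$ and $f_1$. Given draws from $f'$, every estimator has expected total variation error at least $\eta/2$ for one of them. Taking the larger of the two lower bounds proves Theorem~\ref{thm:lb}. \qed

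\section{Kernel estimates are suboptimal in high dimension}\label{sec:kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Rescale so that $c=1$ and $R\ge2\sqrt d$.

\emph{Small bias forces mass near the origin.} By Jensen's inequality, $\|K*f-f\|_1\le\eps$ for every $f$ in the class. Let $0<\rho\le\sqrt d$ and $\theta=\rho/(2\sqrt d)$. By Lemma~\ref{lem:basic}(c), the class contains both $U_R$ and $(1-\theta)U_R+\theta U_\rho$. Subtracting gives
\begin{equation}\label{eq:bias}
\|K*U_\rho-U_\rho\|_1\le2\eps/\theta=4\eps\sqrt d/\rho.
\end{equation}
Let $K_1=K*U_\eps$. Taking $\rho=\eps$ shows that $\|K_1\|_1\le5\sqrt d$. Now take $\rho=10\eps\sqrt d$. By (\ref{eq:bias}) and Lemma~\ref{lem:basic}(c), $\|K_1*U_\rho-U_\rho\|_1\le5\eps\sqrt d/\rho=1/2$.

The intersection of $B(\rho)$ with its shift by $z$, if nonempty, lies in a ball of radius $\sqrt{\rho^2-|z|^2/4}$. Hence
\[
\frac12\le\int_{B(\rho)}K_1*U_\rho\le\int|K_1(z)|\,e^{-d|z|^2/(8\rho^2)}\,dz.
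\]
Put $r=\eps\sqrt{800\ln(20\sqrt d)}$. The region $|z|>r$ contributes at most $1/4$ to the last integral, so $\int_{B(r)}|K_1|\ge1/4$.

\emph{Mass near the origin forces many samples.} Let the target be $U_R$, and put $F=\hat f*U_\eps=\frac1n\sum_iK_1(\cdot-x_i)$. Then $\E\|F-U_R\|_1\le2\eps$. Let $B_i=x_i+B(r)$, and let $F_i$ be $F$ with its $i$th term omitted. By the triangle inequality,
\begin{equation}\label{eq:ball}
\frac1{4n}\le\int_{B_i}|F-U_R|+\int_{B_i}U_R+\int_{B_i}|F_i|.
\end{equation}
The middle term is at most $(r/R)^d$. Since $F_i$ is independent of $x_i$, the last term has expectation at most $5\sqrt d\,(r/R)^d$.

Let $\lambda=n(2r/R)^d$. Each $B_i$ is disjoint from all the others with probability at least $1-\lambda$. Sum (\ref{eq:ball}) over the indices for which this happens, and take expectations:
\[
\frac{1-\lambda}4\le2\eps+(1+5\sqrt d)\,2^{-d}\lambda\le\frac18+3\lambda.
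\]
Thus $\lambda\ge1/26$, that is, $n\ge\frac1{26}(R/(2r))^d$, which implies the stated bound.
\end{proof}

\end{document}
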